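# Order-Optimal Layered Multirate Control of Constrained Linear Systems

Claude

*Autonomous unpublished manuscript*

## Abstract

In a layered architecture, a slow planner steers a simplified model and a fast tracking controller makes the actual system follow it. For linear systems, Stamouli, Tsiamis, Morari, and Pappas gave a design that assumes the regulator equations and enforces the output constraints at the planner's time steps. We strengthen their theorem and determine how precise such an architecture can be, assuming nonresonant sampling and stabilizability of the planning states that are kept bounded. Our controller is a static linear feedback obtained from one Riccati equation. With tightened planning constraints, it enforces a tracking bound and the output and input constraints at every real time. The regulator equations are replaced by a stabilizability condition, which is also necessary when both systems are stabilizable. Our central result is an explicit formula, sharp up to a system-dependent factor, for the best worst-case tracking error in terms of the sampling period and the actuator bound. It holds for zero initial error and actuator bounds above a fixed multiple of the planning radius, and it covers multivariable systems with arbitrary zeros. Our controller attains the formula, and no nonlinear or noncausal controller improves its order. Every positive rational number occurs as the optimal exponent of the sampling period.

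## 1 Introduction

Constrained control tasks are often split between two layers [2]. A planner works slowly on a coarse model, and a tracking controller works quickly on the actual system. The planner must leave a margin for the tracking error and for the input spent on correcting it. This margin decides which missions are feasible, so we would like it to be both valid and small.

Stamouli, Tsiamis, Morari, and Pappas [1] studied this problem for two linear systems, with planning period $T_H$ and tracking period $T_L$. They assume that the sampled lower-layer system is stabilizable and that the sampled systems satisfy the regulator equations

$$CP=\bar C,\qquad P\bar A_L=A_LP+B_LQ. \tag{1}$$

Their main result [1, Theorem 2] bounds the tracking error at multiples of $T_L$ and enforces the output constraints at multiples of $T_H$. If $Q=0$, it enforces the input constraints at multiples of $T_L$. They leave general $Q$ and safety between planning steps open. They also observe numerically that faster sampling improves precision, but give no rate and no lower bound.

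We address these questions under nonresonant sampling, assuming that the planning states to be kept bounded are stabilizable. We make three contributions:

- We determine the optimal tracking precision over all controllers, up to a system-dependent factor, as an explicit function of $T_L$ and the actuator bound (Theorem 1). This requires zero initial error and an actuator bound above a fixed multiple of the planning radius. It requires no invertibility, relative degree, or minimum-phase assumption.
- We replace (1) by stabilizability of an error system. For two stabilizable systems, this condition is necessary and sufficient for tracking all bounded plans with bounded error and input (Proposition 1).
- Under this condition, we give a static linear controller and planning constraints that enforce all specifications at every real time. In the setting of Theorem 1, its certified precision has the optimal order (Theorem 2).

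For the mobile robot of [1], with planned acceleration at most $\mu$ and jerk at most $u_{\max}$, the optimal precision in this regime has order $\mu(T_L+\mu/u_{\max})^2$. In a second example, the precision certified in [1] is at least $\mu/4$ for every tuning, while ours tends to zero. The proofs are collected in Appendix A.

**Related Work.** The design in [1] builds on simulation functions [3], whose quadratic versions are characterized geometrically in [4]. The regulator equations are relaxed in [5, 6]. In particular, [6] treats input constraints with a continuous-time controller and bounds on the rate and jumps of the planned input. Partially observed stochastic systems are treated in [7]. Continuous-time safety is obtained with barrier functions in [8] and with a reference governor in [9], and [10] computes tracking bounds numerically from a differential game. To our knowledge, none of these works determines how the best precision depends on the sampling period and the actuator bound.

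Tracking limits are classical for quadratic costs [11]. For sampled-data systems, [12] studies the best integral square error for a step reference, and [13, 14] study convergence of optimal performance under fast sampling. Peak gains are minimized numerically over linear controllers in [15]. Our result instead gives the order of the peak error, jointly in both resources and over all controllers. For integrator chains, the trade-off between error and input size is of the classical Landau–Kolmogorov and Stechkin type [16].

We use several known tools: the maximal-volume argument [17], the Hankel bound of Boyd and Doyle [18], the inner factor of linear-quadratic control [19], and constraint tightening by reachable sets [20].

**Notation.** We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_\infty$ for its supremum, and $\mathbb B$ for the closed unit ball. Sums of sets are Minkowski sums. For a rational matrix $Y$, $\operatorname{ord}_zY$ is the largest integer $a$ such that $(s-z)^{-a}Y(s)$ is bounded near $z$. For $z=\infty$, we use $s^aY(s)$. The zero matrix has order $\infty$, every power with exponent $\infty$ is read as $0$, and $\min\emptyset=\infty$.

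A *constant* depends only on the system matrices, the matrix $H$ and set $\mathcal T$ introduced below, and fixed choices made from these data. We write $a\lesssim b$ if $a\le cb$ for a constant $c$, and $a\asymp b$ if also $b\lesssim a$.

## 2 Problem Formulation

We use the architecture of [1]. The higher- and lower-layer systems are

$$\bar\Sigma:\ \dot{\bar x}=\bar A\bar x+\bar B\bar u,\quad \bar y=\bar C\bar x,\qquad\qquad \Sigma:\ \dot x=Ax+Bu,\quad y=Cx,$$

with $\bar x\in\mathbb R^{\bar n}$, $\bar u\in\mathbb R^{\bar m}$, $x\in\mathbb R^n$, $u\in\mathbb R^m$, and $\bar y,y\in\mathbb R^p$. The input $\bar u$ is held over intervals of length $T_H$, and $u$ over intervals of length $T_L$, where $T_H/T_L\in\mathbb N_+$. We choose the time unit so that $T_H\le1$. The matrices $A_L,B_L,\bar A_L,\bar B_L$ are the exact discretizations with period $T_L$. The tracking error is $e=\bar y-y$.

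We are given constraint sets $\bar{\mathcal X},\bar{\mathcal U},\mathcal Y,\mathcal U$, with $\bar{\mathcal U}$ and $\mathcal U$ compact, and a compact set $\mathcal I$ of initial pairs $(\bar x(0),x(0))$. A planner is any rule, possibly depending on time and history, that keeps $\bar u\in\bar{\mathcal U}_p$ and $\bar x(hT_H)\in\bar{\mathcal X}_p$ throughout the mission.

**Problem 1 (Layered Multirate Control in Continuous Time).** Find a tracking controller, planning sets $\bar{\mathcal X}_p\subseteq\bar{\mathcal X}$ and $\bar{\mathcal U}_p\subseteq\bar{\mathcal U}$, and a precision $\varepsilon$ such that

$$\|e(t)\|\le\varepsilon,\qquad y(t)\in\mathcal Y,\qquad u(t)\in\mathcal U\qquad\text{for all real }t\in[0,T]. \tag{2}$$

This must hold for every planner, every mission length $T\in T_H\mathbb N_+$, and every initial pair in $\mathcal I$ with $\bar x(0)\in\bar{\mathcal X}_p$. The last input is held through time $T$.

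Some planning states, such as a position, need not be bounded for tracking to be possible. We specify those that are bounded by a full-row-rank matrix $H$ satisfying $H\bar A=A_\zeta H$ for some $A_\zeta$, and we require $H\bar{\mathcal X}_p$ to be bounded. The signal $\zeta=H\bar x$ obeys $\dot\zeta=A_\zeta\zeta+B_\zeta\bar u$, where $B_\zeta=H\bar B$. Both $H=I$ and the matrix with no rows, written $H=0$, are allowed.

**Assumption 1.** The pair $(A_\zeta,B_\zeta)$ is stabilizable.

This is vacuous for $H=0$. We fix $F$ such that $A_\zeta+B_\zeta F$ is Hurwitz.

A *$\mu$-plan* is a trajectory of $\bar\Sigma$ on $[0,\infty)$, with input held for $T_H$, such that $\bar x(0)=0$, $\|\bar u\|_\infty\le\mu$, and $\|\zeta(hT_H)\|\le\mu$ for all $h$. We call $\mu$ the planning radius. With $H=I$, any planning sets that have the origin in their interiors admit all $\mu$-plans for some $\mu>0$.

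Let $\varepsilon^\star(\rho)$ be the infimum of all $\varepsilon$ such that every $1$-plan admits an input $u$, held for $T_L$, with $\|u\|_\infty\le\rho$ and $\|e\|_\infty\le\varepsilon$ from $x(0)=0$. This input may depend on the entire plan in any way. By scaling, the corresponding value for $\mu$-plans and actuator bound $u_{\max}$ is $\mu\,\varepsilon^\star(u_{\max}/\mu)$. Bounds that can be met on every finite mission can be met on $[0,\infty)$, by taking a diagonal subsequence of the inputs. Thus $\varepsilon^\star$ limits every guarantee that is independent of the mission length.

## 3 Output Tracking with Order-Optimal Precision

We first determine the order of $\varepsilon^\star$. We then construct the controller that will attain it.

### 3.1 Optimal Tracking Precision via Partial Inverses

Let $G(s)=C(sI-A)^{-1}B$ and $G_j=CA^{j-1}B$, and define $\bar G$ and $\bar G_j$ likewise. We make two normalizations.

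First, we rotate the input coordinates so that each of the nested subspaces $\bigcap_{i\le j}\ker G_i$ is spanned by coordinate vectors. Let $r_i$ be the first index $j$ for which column $i$ of $G_j$ is nonzero, with $r_i=\infty$ if there is none.

Second, let $\nu$ be the first index $j$ for which the equations $G_iR=\bar G_i$, $i\le j$, have no common solution, with $\nu=\infty$ if there is none. We fix $R$ that solves them for all $i<\nu$. By the Cayley–Hamilton theorem, finite values of $r_i$ and $\nu$ are at most $n+\bar n$.

Set $v=u-R\bar u$ and $w^c=\bar u-F\zeta$. From zero initial states, we have $e+Gv=Dw^c$, where

$$D(s)=\big(\bar G(s)-G(s)R\big)\big(I+F(sI-A_\zeta-B_\zeta F)^{-1}B_\zeta\big).$$

This leads to the following equation for a matrix $X=(E;V)$ with $p+m$ rows:

$$E+GV=D. \tag{3}$$

**Definition 1 (Partial Inverses).** Let $S$ index $p$ columns of $[\,I_p\ \ G\,]$ whose determinant is not identically zero. The *partial inverse* $X_S=(E_S;V_S)$ is the unique rational solution of (3) whose rows outside $S$ vanish. Row $i$ of $V_S$ is denoted by $V_{S,i}$. The finite set $\mathcal Z$ consists of $0$, $\infty$, and all poles of the partial inverses in the closed right half-plane.

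A partial inverse uses some of the actuators to match equally many outputs exactly. We compare the partial inverses at a distance $\delta$ from each point of $\mathcal Z$. Imaginary points and $\infty$ are called *boundary points*.

**Definition 2 (Precision Function).** Let $\rho\ge1$. A *test* is a pair $(z,\delta)$ with $z\in\mathcal Z$, where $\delta\in(0,1]$ if $z$ is a boundary point and $\delta=1$ otherwise. At a boundary point, $S$ is *admissible* if $\delta^{\operatorname{ord}_zV_S}\le\rho$. At any other point, $S$ is admissible if $X_S$ has no pole at $z$. Set

$$\kappa_0(\delta)=T_L\delta,\qquad \kappa_\infty(\delta)=\min\{1,T_L/\delta\},\qquad \kappa_z(\delta)=T_L\quad(z\ne0,\infty),$$

and define

$$W_S(z,\delta)=\max\Big\{\delta^{\operatorname{ord}_zE_S},\ \kappa_z(\delta)\max_i T_L^{r_i}\,\delta^{\operatorname{ord}_zV_{S,i}}\Big\},$$

$$\Phi(T_L,\rho)=\sup_{\text{tests }(z,\delta)}\ \min_{S\text{ admissible}}W_S(z,\delta). \tag{4}$$

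The first term of $W_S$ is the error in the unmatched outputs. The second is the ripple caused by holding the inputs. After taking logarithms, (4) consists of finitely many piecewise linear problems in one variable.

Call a period $\theta>0$ *resonant* if two points of $\operatorname{spec}A\cup\operatorname{spec}\bar A\cup(\mathcal Z\setminus\{\infty\})$ differ by a nonzero integer multiple of $2\pi\mathrm i/\theta$. Only finitely many periods in $(0,1]$ are resonant.

**Assumption 2.** The period $T_H$ lies in a fixed compact set $\mathcal T\subseteq[0,1]$ that contains no resonant period.

For example, $\mathcal T$ may be a single nonresonant period or an interval of all sufficiently small periods.

**Theorem 1 (Optimal Tracking Precision).** *Under Assumptions 1 and 2, there is a constant $c\ge1$ such that, for all $T_H\in\mathcal T$, all $T_L$ with $T_H/T_L\in\mathbb N_+$, and all $\rho\ge c$,*

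$$c^{-1}\,\Phi(T_L,\rho)\le\varepsilon^\star(\rho)\le c\,\Phi(T_L,\rho).$$

*The lower bound holds for all $\rho\ge1$. If $\Phi$ is finite, a causal linear controller achieves the upper bound.*

The function $\Phi$ does not involve $T_H$. Within $\mathcal T$, slowing down the planner therefore improves the precision by at most a constant factor.

**Remark 1.** For causal controllers, the lower bound persists if errors are counted only after some time $t_0\in T_H\mathbb N$. Delay a plan by $t_0$ and subtract the response to the zero plan. The difference tracks the original plan from rest, with the error and input bounds at most doubled.

### 3.2 Computation of Tracking Controllers based on a Riccati Equation

In place of (1), we use the subspace

$$\mathcal N=\{(\bar x,x):\ H\bar x=0,\ \ \bar C\bar A^j\bar x=CA^jx\ \text{ for all }j\ge0\}.$$

It is invariant under $\operatorname{diag}(\bar A,A)$, and free motion in it affects neither $e$ nor $\zeta$. Let $\Lambda$ have full row rank $d$ and kernel $\mathcal N$. The *error state* is $\chi=\Lambda(\bar x,x)$.

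Let $F_L$ stabilize the $\zeta$-system sampled at $T_L$. Specifically, we take $F_L=F$ below a sufficiently small fixed period, and the discrete linear-quadratic gain with unit weights otherwise. With $w_\ell=\bar u_\ell-F_L\zeta_\ell$, we obtain

$$\chi_{\ell+1}=\mathcal A\chi_\ell+\mathcal Bu_\ell+\mathcal Ew_\ell,\qquad e(\ell T_L+t)=\Gamma(t)(\chi_\ell,u_\ell,w_\ell),\quad t\in[0,T_L], \tag{5}$$

for a matrix function $\Gamma$. Here

$$\mathcal A\Lambda=\Lambda\operatorname{diag}(\bar A_L+\bar B_LF_LH,\ A_L),\qquad \mathcal B=\Lambda(0;B_L),\qquad \mathcal E=\Lambda(\bar B_L;0).$$

**Assumption 3.** The pair $(\mathcal A,\mathcal B)$ is stabilizable.

**Proposition 1 (Conditions for Solvability).** *Let Assumptions 1 and 2 hold, and let $(A,B)$ be stabilizable.*

*(a) Assumption 3 holds if (1) has a solution with $\ker H\subseteq\ker Q$. If $H=I$, it holds without (1).*

*(b) If $(\bar A,\bar B)$ is also stabilizable, then Assumption 3 holds if and only if $\varepsilon^\star(\rho)<\infty$ for some $\rho$.*

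In particular, the choice $H=0$ covers the case $Q=0$ of [1].

For a weight $\eta>0$, factor the stage cost as

$$\frac1{T_L}\int_0^{T_L}\|\Gamma(t)(\chi,u,w)\|^2dt+\eta^2\|u\|^2=\|o\|^2,\qquad o=\mathcal C\chi+\mathcal Du+\mathcal Fw. \tag{6}$$

Let $M\succeq0$ be the stabilizing solution of the Riccati equation

$$M=\mathcal C^\top\mathcal C+\mathcal A^\top M\mathcal A-K^\top\Omega K,$$

where $\Omega=\mathcal D^\top\mathcal D+\mathcal B^\top M\mathcal B$ and $K=-\Omega^{-1}(\mathcal D^\top\mathcal C+\mathcal B^\top M\mathcal A)$. Our tracking controller is

$$u_\ell=K\chi_\ell+Lw_\ell,\qquad L=-\Omega^{-1}(\mathcal D^\top\mathcal F+\mathcal B^\top M\mathcal E). \tag{7}$$

Like the controller of [1], it is a static linear function of $(\bar u_\ell,\bar x_\ell,x_\ell)$.

Write $\mathcal A_K=\mathcal A+\mathcal BK$ and $\mathcal E_L=\mathcal E+\mathcal BL$. Let $\bar x(t;\bar x,\bar u)$ be the state reached from $\bar x$ under the constant input $\bar u$. Define

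$$\mathcal W=\{\bar u-F_LH\bar x(t;\bar x,\bar u):\ \bar x\in\bar{\mathcal X}_p,\ \bar u\in\bar{\mathcal U}_p,\ t\in[0,T_H]\},$$

$$\mathcal R=\bigcup_{\ell\ge0}\Big(\mathcal A_K^\ell\Lambda\mathcal I+\sum_{j=0}^{\ell-1}\mathcal A_K^j\mathcal E_L\mathcal W\Big).$$

The certified precision and input set are

$$\varepsilon=\sup_{\chi\in\mathcal R,\ w\in\mathcal W,\ t\in[0,T_L]}\|\Gamma(t)(\chi,K\chi+Lw,w)\|,\qquad \mathcal U_L=K\mathcal R+L\mathcal W. \tag{8}$$

**Lemma 1 (Continuous-Time Tracking Guarantee).** *Under Assumptions 1–3, the matrix $M$ exists, $\varepsilon$ is finite, and $\mathcal U_L$ is bounded. For every planner and initial pair in Problem 1, controller (7) ensures $\|e(t)\|\le\varepsilon$ and $u(t)\in\mathcal U_L$ for all $t\in[0,T]$.*

The sums defining $\mathcal R$ converge geometrically, so they can be truncated with a controlled error.

## 4 Constraint Propagation in Continuous Time

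Lemma 1 covers the lower layer between samples. It remains to account for the motion of $\bar\Sigma$ between planning steps, as anticipated in [1, Remark 2].

**Proposition 2 (Propagation at All Times).** *Let Assumptions 1–3 hold. Suppose that $\mathcal U_L\subseteq\mathcal U$ and that*

$$\bar C\bar x(t;\bar x,\bar u)+\varepsilon\mathbb B\subseteq\mathcal Y\qquad\text{for all }t\in[0,T_H] \tag{9}$$

*whenever $\bar u\in\bar{\mathcal U}_p$ and both $\bar x$ and $\bar x(T_H;\bar x,\bar u)$ lie in $\bar{\mathcal X}_p$. Then controller (7) ensures (2). If $\mathcal Y$ is convex and $\|\ddot{\bar y}\|\le\alpha$ on these arcs, then (9) follows from*

$$\bar C\bar{\mathcal X}_p+\big(\varepsilon+\alpha T_H^2/8\big)\mathbb B\subseteq\mathcal Y. \tag{10}$$

To obtain explicit sets, let $\mathcal Y=\{y:F_yy\le f_y\}$, and let $\tilde f_y$ list the norms of the rows of $F_y$. Compute $\varepsilon$, $\mathcal U_L$, and $\alpha$ from the bounds $\|\bar u\|\le\mu$ and $\|H\bar x\|\le\mu$ alone. The number $\alpha$ is finite if $\ker H\subseteq\ker\bar C\bar A^2$. Whenever $\mathcal U_L\subseteq\mathcal U$, we may take

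$$\bar{\mathcal U}_p=\bar{\mathcal U}\cap\mu\mathbb B,\qquad \bar{\mathcal X}_p=\big\{\bar x\in\bar{\mathcal X}:\ \|H\bar x\|\le\mu,\ \ F_y\bar C\bar x\le f_y-(\varepsilon+\alpha T_H^2/8)\tilde f_y\big\}.$$

If $\mathcal Y$ is a union of convex pieces, the same margin suffices when any two consecutive planned outputs lie in a common tightened piece.

**Remark 2.** The term $\alpha T_H^2/8$ is needed only for safety between planning steps. Moreover, the guarantees of Lemma 1 and Proposition 2 use only stability of the closed loop. When $Q=0$, they also apply to the gains of [1], with $H=0$ and error state $x-P\bar x$. The reachable set $\mathcal R$ then lies in every invariant ellipsoid that contains the initial errors. Hence the input set and the error bound at sampling instants are no larger than those of [1].

## 5 Order-Optimal Layered Multirate Control

The two layers run as in [1, Algorithm 1]. The planner selects $\bar u$ every $T_H$ time units, and (7) is evaluated every $T_L$ time units. We can now state the main result.

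**Theorem 2 (Order-Optimal Layered Multirate Control).** *Let Assumptions 1–3 hold. There are constants $c_1\ge1$ and $c_2>0$, independent of $T_L$, $T_H\in\mathcal T$, $T$, $\mu$, and $\rho\ge1$, with the following properties.*

*(i) Safety. For any $\eta>0$ and any planning sets that satisfy the conditions of Proposition 2, controller (7) solves Problem 1.*

*(ii) Precision. Suppose that $\mathcal I\subseteq\mathcal N$, $\bar{\mathcal U}_p\subseteq\mu\mathbb B$, $H\bar{\mathcal X}_p\subseteq\mu\mathbb B$, and $D\ne0$. Then $0<\Phi(T_L,\rho)<\infty$, and the weight $\eta=\Phi(T_L,\rho)/\rho$ gives*

$$\varepsilon\le c_1\mu\,\Phi(T_L,\rho),\qquad \mathcal U_L\subseteq c_1\mu\rho\,\mathbb B.$$

*(iii) Optimality. Consider any controller, possibly nonlinear or noncausal, whose input is held for $T_L$. If it keeps $\|u\|_\infty\le c_1\mu\rho$ along all $\mu$-plans from $x(0)=0$, then its worst-case error over these plans is at least $c_2\mu\,\Phi(T_L,\rho)$.*

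In the excluded case $D=0$, the input $u=R\bar u$ tracks exactly from $\mathcal N$. The condition $\mathcal I\subseteq\mathcal N$ says that the initial error state is zero, and it holds in the case study of [1].

## 6 Case Studies

We begin by evaluating (4) for systems with one input and one output.

**Corollary 1 (Scalar Systems).** *Let Assumption 1 hold, with $m=\bar m=p=1$, $G\neq0$, and $D\ne0$. Let $r$ and $\bar r$ be the relative degrees of $G$ and $\bar G$. If $D/G$ has a pole with positive real part, then $\Phi\ge1$. If it has no finite pole with nonnegative real part, then*

$$\Phi(T_L,\rho)=\begin{cases}\max\{T_L,\ \rho^{-1/(r-\bar r)}\}^{\bar r},&\bar r<r,\\ T_L^{r+1},&\bar r\ge r.\end{cases}$$

### 6.1 Navigation of a Mobile Robot

The robot of [1] has $G=s^{-3}I_2$ and $\bar G=s^{-2}I_2$. With $H=0$, each partial inverse makes one scalar choice per axis, so $\Phi=\max\{T_L,1/\rho\}^2$. No period is resonant. For $u_{\max}/\mu$ above a constant, the optimal precision therefore has order

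$$\mu\,(T_L+\mu/u_{\max})^2.$$

In (10), we can take $\alpha=\mu$. With the tuning used in [1], the planner's input bound decreases as the sampling rate grows. Theorem 2 shows that it can remain a fixed fraction of $u_{\max}$ at every rate. It also shows that reducing $T_L$ below $\mu/u_{\max}$ gains at most a constant factor.

### 6.2 Comparison with the Simulation Function Bound

Let $\Sigma$ be the triple integrator $\dot x_1=x_2$, $\dot x_2=x_3$, $\dot x_3=u$ with output $y=x_1+x_2$. Let $\bar\Sigma$ be a single integrator. Take $H=0$, zero initial states, $\bar{\mathcal U}_p=[-\mu,\mu]$, and $\mathcal U=[-\rho\mu,\rho\mu]$.

**Proposition 3 (An Unbounded Improvement).** *If $\rho T_L\le3/4$, the precision certified by [1, Theorem 2] is at least $\mu/4$ for every admissible choice of its parameters. If also $\rho\ge c_1$, controller (7) with a suitable weight respects $\mathcal U$ and has $\varepsilon\lesssim\mu/\rho$.*

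### 6.3 Fractional Powers of the Sampling Period

For integers $r\ge1$, $k\ge r+1$, and $1\le j<k$, take $H=0$ and minimal realizations of

$$G(s)=\begin{bmatrix}s^{-r}&s^{-r-1}\\0&s^{-k}\end{bmatrix},\qquad \bar G(s)=\begin{bmatrix}0\\s^{-j}\end{bmatrix}.$$

**Proposition 4 (Fractional Rates).** *For this pair,*

$$\Phi(T_L,\rho)=\max\big\{T_L^{(r+1)j/k},\ \rho^{-j/(k-j)}\big\}.$$

*In particular, every positive rational number is the optimal exponent of $T_L$ for some pair of systems.*

Here the second input disturbs the first output, and a held first input cannot cancel that disturbance between samples. Sampling thus limits the usable size of the second input, however strong the actuator is.

## 7 Discussion and Future Work

We have given a layered design with guarantees at all real times, an exact solvability condition for stabilizable systems, and the optimal order of the tracking precision. The constants in Theorems 1 and 2 depend on the systems and may be large, so an implementation should use the certificate (8). Optimality is proved for zero initial error and norm bounds on plans and inputs. We do not claim that the planning sets are maximal. Sharp constants, disturbances, and nonlinear lower layers remain to be studied.

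## Appendix A: Proofs

### A.1 Preliminaries

Write $\tau=T_L$. It belongs to the set $\mathcal T_L=\{0\}\cup\{\theta/N:\theta\in\mathcal T,\ N\in\mathbb N_+\}$, which is compact and contains no resonant period.

We use two standard facts about a nonresonant period. Sampling preserves the reachable subspace and stabilizability [19, Chapter 3]. Also, an exponential polynomial with exponents in $\operatorname{spec}A\cup\operatorname{spec}\bar A$, or with their negatives as exponents, is zero if it vanishes at all samples. The latter holds because distinct exponents remain distinct after sampling.

Fix an integer $k\ge1$ with $k\ge1+|a|$ for every finite order $a$ of an $E_S$ or $V_{S,i}$ at a point of $\mathcal Z$. For $\lambda,\rho\ge1$, we have

$$\Phi(\tau,\lambda\rho)\le\Phi(\tau,\rho)\le\lambda^k\,\Phi(\tau,\lambda\rho). \tag{11}$$

The first inequality is immediate. For the second, consider a boundary point $z$. If $S$ is admissible at $(z,\delta/\lambda)$ for the bound $\lambda\rho$, then it is admissible at $(z,\delta)$ for $\rho$, since negative orders are at most $-1$. Moreover, $W_S(z,\delta)\le\lambda^kW_S(z,\delta/\lambda)$. The other tests do not involve $\rho$.

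**Lemma 2.** *On each low-level interval, for $0\le j\le n+\bar n$,*

$$\tau^j\sup\|e^{(j)}\|\lesssim\Big(\tau^{-1}\int\|e\|^2dt\Big)^{1/2}.$$

*Proof.* Rescale the interval to $[0,1]$. Each component of $e$ then solves the monic linear differential equation whose characteristic roots are $\tau$ times those of $s\det(sI-A)\det(sI-\bar A)$. Its fundamental solutions and their derivatives depend continuously on $\tau\in[0,1]$. Their Gram matrix on $[0,1]$ is positive definite, uniformly by compactness. Thus the $L^2$ norm bounds the coefficients of a solution, and hence its derivatives. ∎

**Lemma 3.** *Let $YX=D$ over a field with an absolute value, where $Y$ is $p\times q$ of rank $p$. Measure each row by its largest entry. There is a set $S$ of $p$ independent columns such that the solution $X_S$ supported on $S$ satisfies $|(X_S)_i|\le q|X_i|$ for every row $i$.*

*Proof.* For $\beta>0$, put $a_i=|X_i|+\beta$ and choose $S$ maximizing $|\det Y_S|\prod_{i\in S}a_i$. Cramer's rule gives $|(Y_S^{-1}Y)_{ij}|a_j\le a_i$ for $i\in S$. The rows of $X_S$ in $S$ form $Y_S^{-1}YX$, so $|(X_S)_i|\le qa_i$. Let $\beta\to0$ along a sequence on which $S$ is constant. ∎

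**Lemma 4.** *For each finite $z\in\mathcal Z$, there are a multiple $\theta\asymp1$ of $T_H$ and $\bar m$ plans, called probes, with the following properties. Their initial inputs are the coordinate vectors. Along them, $(\zeta,\bar u)$ is bounded by a constant and vanishes after a constant time. The matrix $\Psi(s)$ of Laplace transforms of their signals $w^c$ satisfies $\|\Psi(s)^{-1}\|\lesssim1$ on a fixed disc about $z$, and $\|\Psi(s)^{-1}\|\lesssim s$ for real $s$ above a constant.*

*Proof.* Choose $T_0\in(0,1]$ such that $(0,T_0]$ contains no resonant period. Then $T_H$ has a multiple $\theta$ in the compact nonresonant set $(\mathcal T\cup[0,T_0])\cap[T_0/2,1]$.

Fix $\theta$, and sample the $\zeta$-system with this period. Let $F_d$ be a deadbeat gain on its reachable subspace. For $a\in\mathbb C^{\bar m}$, apply $\bar u_0=a$ and $\bar u_h=F_d\zeta_h$ for $h\ge1$. The coordinate vectors $a$ give the probes. The vector

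$$\xi=\sum_{h\ge0}e^{-zh\theta}(\zeta_h,\bar u_h)$$

satisfies $[-F_d\ \ I]\,\xi=a$. The Laplace transform of $(\zeta,\bar u)$ at $z$ equals

$$\Big(\int_0^\theta e^{(A_0-zI)t}dt\Big)\xi,\qquad A_0=\begin{bmatrix}A_\zeta&B_\zeta\\0&0\end{bmatrix},$$

and the integral is invertible by nonresonance.

If $\Psi(z)a=0$, then $(zI-A_\zeta-B_\zeta F)\hat\zeta(z)=0$. Since $\operatorname{Re}z\ge0$, the transforms of $\zeta$ and $\bar u=F\zeta+w^c$ both vanish at $z$. Hence $\xi=0$ and $a=0$, so $\Psi(z)$ is invertible. Also, $s\Psi(s)\to I$ as $s\to+\infty$, because $w^c(t)=a+O(t)$.

For periods near $\theta$, use the same input values and append $\bar n$ steps that return $\zeta$ to zero. This correction tends to zero as the period tends to $\theta$, since the sampled reachability matrix is continuous and has fixed range. Thus all bounds hold uniformly near $\theta$. Compactness completes the proof. ∎

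### A.2 Proof of Theorem 1: Lower Bound

Let $\rho\ge1$, assume $\varepsilon^\star(\rho)<\infty$, and take any $\varepsilon>\varepsilon^\star(\rho)$. Consider a complex-valued plan whose radius is bounded by a constant. Scaling its real and imaginary parts gives a held complex input with $\|e\|_\infty\lesssim\varepsilon$ and $\|v\|_\infty\lesssim\rho$. We extend all signals by zero to $t<0$.

**Step 1: Small errors force small input increments.** Put $\Delta f(t)=f(t)-f(t-\tau)$. The states are continuous, so the jump of $e^{(j)}$ at a sampling instant is $\bar G_j\Delta\bar u-G_j\Delta u$. Lemma 2 gives

$$\tau^j\|\bar G_j\Delta\bar u-G_j\Delta u\|_\infty\lesssim\varepsilon,\qquad 1\le j\le n+\bar n. \tag{12}$$

If $\nu<\infty$, some column of the stacked matrix $(\bar G_1;\dots;\bar G_\nu)$ lies outside the range of $(G_1;\dots;G_\nu)$. Applying (12) at $t=0$ to the corresponding probe yields $\tau^\nu\lesssim\varepsilon$.

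We have $G_jR=\bar G_j$ for $j<\nu$, and $\tau^j\lesssim\varepsilon$ for $j\ge\nu$. Hence (12) implies $\tau^j\|G_j\Delta v\|_\infty\lesssim\varepsilon$ for every plan under consideration. If $r_i<\infty$, coordinate $i$ vanishes on $\bigcap_{j\le r_i}\ker G_j$, so it is a linear combination of rows of these $G_j$. Therefore

$$\tau^{r_i}\|\Delta v_i\|_\infty\lesssim\varepsilon. \tag{13}$$

**Step 2: Passing to Laplace transforms.** Fix $z\in\mathcal Z$. Choose $\bar m$ plans and evaluation points $s$ as follows, where $0<\delta\le\delta_0$ for a small constant $\delta_0$.

- If $\operatorname{Re}z>0$, use the probes for $z$ and all $s$ in a small fixed closed disc about $z$.
- If $z=\infty$, use the probes for $0$ and $s=1/\delta$.
- If $z$ is imaginary, take each probe for $z$, delay it by $h\theta$, multiply it by $e^{zh\theta}$, and sum over $h\ge0$. Use $s=z+\delta$. Only a bounded number of summands overlap, so these plans have bounded radius.

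Let $\hat W$ be the matrix of transforms of $w^c$. It equals $\Psi$ in the first two cases and $\Psi(s)/(1-e^{-(s-z)\theta})$ in the third. In all cases, $\|\hat W(s)^{-1}\|\lesssim\operatorname{Re}s$.

Let $\hat X$ be the matrix of transforms of $(e;v)$. It is analytic on $\operatorname{Re}s>0$. The identity $[\,I\ \ G\,]\hat X=D\hat W$ holds for large $\operatorname{Re}s$, and extends meromorphically to this half-plane. Thus $X=\hat X\hat W^{-1}$ solves (3).

Every bounded signal satisfies $\|\hat f(s)\|\le\|f\|_\infty/\operatorname{Re}s$, and $\Delta v_i$ has transform $(1-e^{-s\tau})\hat v_i$. At the chosen points, $|1-e^{-s\tau}|\gtrsim\kappa_z(\delta)$. For $z=0,\infty$, this follows from $1-e^{-t}\asymp\min\{1,t\}$. For other $z$, the function $(1-e^{-s\tau})/\tau$ extends continuously to $\tau=0$ and does not vanish on the compact set $\{z\}\times\mathcal T_L$. Using (13), we conclude that

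$$\|E(s)\|\lesssim\varepsilon,\qquad \|V(s)\|\lesssim\rho,\qquad \kappa_z(\delta)\tau^{r_i}\|V_i(s)\|\lesssim\varepsilon. \tag{14}$$

**Step 3: Boundary points.** For small $\delta_0$, the points $s$ are not poles of $G$ or $D$. Lemma 3 over $\mathbb C$ gives a partial inverse that also satisfies (14) at $s$. Each nonzero row of a partial inverse has norm comparable to $\delta^a$, where $a$ is its order at $z$. Hence $S$ is admissible for a constant multiple of $\rho$, and $W_S(z,\delta)\lesssim\varepsilon$. For $\delta\in[\delta_0,1]$, use the set $S$ found at $\delta_0$. This changes only the constants.

**Step 4: Points with $\operatorname{Re}z>0$.** Call a set $J$ of row indices *sufficient* if (3) has a solution that is analytic at $z$ and supported on $J$.

Suppose $J$ is not sufficient. Multiply (3) by a power of $s-z$ to obtain $YX=D'$ with $Y$ and $D'$ analytic at $z$. Put $Y_J$ in Smith form over the ring of analytic germs at $z$. Membership in its range is then the vanishing of specified Taylor coefficients, after an analytic change of basis. Hence some linear functional of finitely many Taylor coefficients annihilates $Y_JX_J$ for every analytic $X_J$, but does not annihilate $D'$.

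Apply this functional to $YX=D'$. By Cauchy's estimates, every analytic solution on our disc has a row outside $J$ whose supremum is at least a constant $c_0>0$. There are finitely many $J$, so one $c_0$ serves for all.

For the solution of Step 2, the set $J$ of rows with supremum at least $c_0$ must therefore be sufficient. Apply Lemma 3 to an analytic solution supported on $J$. Here we use the field of meromorphic germs with $|f|=(p+m+1)^{-\operatorname{ord}_zf}$. A factor $p+m$ cannot lower an integer order, so we obtain an $X_S$ that is analytic at $z$ and supported on $J$.

By (14), an error row in $J$ forces $1\lesssim\varepsilon$, and an input row $i$ in $J$ forces $\tau^{r_i+1}\lesssim\varepsilon$. Hence $W_S(z,1)\lesssim\varepsilon$.

Steps 3 and 4 give $\Phi(\tau,c'\rho)\lesssim\varepsilon$ for a constant $c'\ge1$. The lower bound follows from (11) by letting $\varepsilon\downarrow\varepsilon^\star(\rho)$. ∎

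### A.3 Proof of Theorem 1: Upper Bound

Let $\rho\ge1$ and suppose that $\Phi=\Phi(\tau,\rho)$ is finite. For a stable proper rational function, let $\|\cdot\|_1$ be the norm of its feedthrough plus the $L^1$ norm of the remaining impulse response. This norm is submultiplicative and bounds the peak gain. It is unchanged by time scaling and by imaginary shifts of $s$.

**Step 1: Joining the partial inverses.** We construct a stable proper solution of (3) such that

$$\|E\|_1\lesssim\Phi,\qquad \|V\|_1\lesssim\rho,\qquad \tau^{r_i}\Big\|\frac{s\tau}{1+s\tau}V_i\Big\|_1\lesssim\Phi. \tag{15}$$

For the last estimate, we use

$$\Big\|\frac{s\tau}{1+s\tau}f\Big\|_1\le\min\{2\|f\|_1,\ \tau\|sf\|_1\}. \tag{16}$$

Bézout's identity for polynomials in $1/(s+1)$ gives fixed stable proper functions $\psi_z$, $z\in\mathcal Z$, that sum to one, with $\psi_z$ vanishing to order at least $2k$ at every other point of $\mathcal Z$. We set $X=\sum_z\psi_zX^z$, where each $X^z$ solves (3). It suffices to prove (15) for each summand.

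If $\operatorname{Re}z>0$, take $X^z=X_S$ for an admissible $S$ with $W_S(z,1)\le\Phi$. Both $\psi_zX_S$ and $s\psi_zX_S$ belong to a fixed finite family of stable proper functions. Thus (15) follows from (16) and $\rho\ge1$.

Now let $z$ be a boundary point. Call $S$ *good* at $\delta$ if it is admissible and $W_S(z,\delta)\le\Phi$. On each of $(0,\tau]$ and $[\tau,1]$, these conditions are monomial inequalities in $\delta$, so they define a relatively closed interval. These intervals cover $(0,1]$. Their endpoints give a bounded number of breakpoints

$$1=\delta_0>\delta_1>\dots>\delta_q>\delta_{q+1}=0,$$

including $\tau$, and sets $S_j$ that are good throughout $I_j=[\delta_{j+1},\delta_j]\setminus\{0\}$. Since $S_q$ is good for arbitrarily small $\delta$, $X_{S_q}$ has no pole at $z$.

Put $\sigma=s-z$ for finite $z$, and $\sigma=1/s$ for $z=\infty$. Fix a polynomial $\vartheta$ such that $t^k$ divides $\vartheta(t)$ and $(1-t)^k$ divides $1-\vartheta(t)$. Define the stable proper filters $\varphi_\delta=\vartheta(\delta/(\sigma+\delta))$, with $\varphi_0=0$. By scaling,

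$$\|\sigma^a\varphi_\delta\|_1\lesssim\delta^a,\qquad \|\sigma^{-a}(1-\varphi_\delta)\|_1\lesssim\delta^{-a}\qquad(0\le a\le k,\ \delta>0). \tag{17}$$

Set

$$X^z=(1-\varphi_1)X_{S_0}+\sum_{j=0}^q(\varphi_{\delta_j}-\varphi_{\delta_{j+1}})X_{S_j}.$$

The coefficients sum to one, so $X^z$ solves (3). The term $\psi_z(1-\varphi_1)X_{S_0}$ and its product with $s$ belong to a fixed finite family of stable proper functions. This term satisfies (15), because $S_0$ is good at $1$ and $\kappa_z(1)=\tau$.

Let $g$ be $E_{S_j}$, $V_{S_j,i}$, or $sV_{S_j,i}$, with finite order $a$ at $z$. The function $\psi_zg\sigma^{-a}$ is stable and proper, because $\psi_z$ cancels its poles at the other points of $\mathcal Z$. It also belongs to a fixed finite family. Hence (17) gives

$$\|\psi_z(\varphi_{\delta_j}-\varphi_{\delta_{j+1}})g\|_1\lesssim\sup_{\delta\in I_j}\delta^a. \tag{18}$$

For $a<0$ and $j<q$, we have written the filter as $(1-\varphi_{\delta_{j+1}})-(1-\varphi_{\delta_j})$. For $j=q$, we use (18) only with $a\ge0$.

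Since $S_j$ is good on $I_j$, (18) proves the first two estimates in (15). For the third, note that multiplication by $s$ raises the order by one at $0$, lowers it by one at $\infty$, and preserves it elsewhere. Use the first bound in (16) if $z=\infty$ and $I_j\subseteq(0,\tau]$, and the second bound otherwise. In each case, (18) produces the factor $\kappa_z(\delta)$ in $W_{S_j}$. This proves (15). Taking the real part of the impulse response preserves (3) and (15).

**Step 2: Converting to a held input.** Let $\bar u$ be any input held for $\tau$ such that $\bar u$ and $w^c$ are bounded, with zero initial states. Put $v=Vw^c$. The input $R\bar u+v$ would give the error $Ew^c$, but $v$ is not piecewise constant.

Let $f=(1+s\tau)^{-1}v$, so that $\tau\dot f=v-f$. Set $v^0(t)=f(\ell\tau)$ on interval $\ell$, and $\tilde v=v-v^0$. Then $\|\tilde v_i\|_\infty\le2\|v_i-f_i\|_\infty$, and (15) gives

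$$\tau^{r_i}\|\tilde v_i\|_\infty\lesssim\Phi\|w^c\|_\infty,\qquad \|v^0\|_\infty+\|\tilde v\|_\infty\lesssim\rho\|w^c\|_\infty. \tag{19}$$

Since $A$ may be unstable, we compensate for $\tilde v$ exactly. Let $\pi_A$ be the characteristic polynomial of $A$, and let $\mathcal K$ be the $n$-dimensional solution space of $\pi_A(-d/dt)g=0$. This space is translation invariant and contains the entries of $e^{-At}$. For each $i$ and $\ell$, choose a scalar correction that is constant on each of the intervals $\ell+1,\dots,\ell+n$ and zero elsewhere. We require it to have the same integrals against $\mathcal K$ as the restriction of $\tilde v_i$ to interval $\ell$.

We claim that this correction exists, is unique, and has size $\lesssim\|\tilde v_i\|_\infty$. Rescale time so that the intervals have unit length. In the basis of fundamental solutions, the requirement is an $n\times n$ linear system whose matrix is continuous in $\tau\in\mathcal T_L$. By compactness, it suffices to prove that this matrix is invertible.

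Suppose that a solution $g$ has zero integral on $n$ consecutive intervals. For $\tau=0$, $g$ is a polynomial of degree below $n$ with $n$ zeros, so $g=0$. For $\tau>0$, the function $t\mapsto\int_t^{t+\tau}g$, in the original time scale, lies in $\mathcal K$ and vanishes at $n$ consecutive samples. Its samples obey a recurrence of order $n$, so they all vanish, and the function is zero by nonresonance. The map $g\mapsto\int_t^{t+\tau}g$ on $\mathcal K$ has the nonzero eigenvalues $\int_0^\tau e^{-\lambda t}dt$, $\lambda\in\operatorname{spec}A$. Thus $g=0$, which proves the claim.

Let $v^1$ be the sum of all corrections, and apply the held input $u=R\bar u+v^0+v^1$. Then

$$e=Ew^c+G(\tilde v-v^1).$$

Each piece of $\tilde v_i$, minus its correction, produces a state response supported on $n+1$ intervals. Column $i$ of $Ce^{At}B$ has norm $\lesssim t^{r_i-1}$ for $0\le t\le n+1$. The output response of the piece is therefore $\lesssim\tau^{r_i}\|\tilde v_i\|_\infty$. At most $n+1$ such responses overlap in each channel. By (15) and (19),

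$$\|e\|_\infty\lesssim\Phi\|w^c\|_\infty,\qquad \|u\|_\infty\lesssim\|\bar u\|_\infty+\rho\|w^c\|_\infty. \tag{20}$$

The map $(\bar u_\ell)\mapsto(u_\ell)$ is causal, linear, and time invariant. Along a $1$-plan, $\|w^c\|_\infty\lesssim1$. Thus $\varepsilon^\star(c'\rho)\lesssim\Phi(\tau,\rho)$ for a constant $c'\ge1$. Replacing $\rho$ by $\rho/c'$ and using (11) completes the proof. ∎

### A.4 Proofs of Lemma 1 and Proposition 2

If $o_\ell$, $\zeta_\ell$, and $w_\ell$ vanish, then both inputs and $e$ vanish on interval $\ell$. The joint state then lies in $\mathcal N$, so $\chi_\ell=0$. Hence

$$\|\chi_\ell\|\le c_{\tau,\eta}\big(\|o_\ell\|+\|\zeta_\ell\|+\|w_\ell\|\big), \tag{21}$$

where $c_{\tau,\eta}$ may depend on $\tau$ and $\eta$. For $w=0$, we have $\zeta_\ell\to0$. By (21), every trajectory with $w=0$ and $o=0$ tends to zero. Thus $(\mathcal A,\mathcal B,\mathcal C,\mathcal D)$ has no invariant zero on the unit circle. Together with Assumption 3 and $\mathcal D^\top\mathcal D\succeq\eta^2I$, this is the standard condition for a stabilizing solution $M\succeq0$ [19, Chapter 6].

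The set $\mathcal W$ is bounded because $H\bar{\mathcal X}_p$ and $\bar{\mathcal U}_p$ are bounded. Since $\mathcal A_K$ is Schur, $\mathcal R$ is bounded too. Every plan has $w_\ell\in\mathcal W$, so $\chi_\ell\in\mathcal R$. Lemma 1 follows from (5) and (8).

Lemma 1, the inclusion $\mathcal U_L\subseteq\mathcal U$, and (9) give (2). For the last claim of Proposition 2, the linear interpolation error bound places $\bar y(t)$ within $\alpha T_H^2/8$ of the chord between consecutive planned outputs. By (10) and convexity, the ball of radius $\varepsilon+\alpha T_H^2/8$ about each point of the chord lies in $\mathcal Y$. This gives (9). ∎

We also record that, from $\zeta(0)=0$,

$$\|\zeta\|_\infty+\|\bar u\|_\infty+\|w^c\|_\infty\lesssim\sup_\ell\|w_\ell\|,\qquad \|F_L\|\lesssim1. \tag{22}$$

For small $\tau$, a Lyapunov norm for $A_\zeta+B_\zeta F$ contracts by $1-c\tau$ per step, and the sampled input matrix is $O(\tau)$. On the remaining compact set of periods, the linear-quadratic gain is continuous and stabilizing. This proves (22).

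### A.5 Proof of Proposition 1

Suppose that $\xi^*\mathcal A=\lambda\xi^*$ and $\xi^*\mathcal B=0$, with $|\lambda|\ge1$. Write $\xi^*\Lambda=(\bar a^*,a^*)$. Then $a^*A_L=\lambda a^*$ and $a^*B_L=0$, so $a=0$ by stabilizability. Moreover,

$$\bar a^*(\bar A_L+\bar B_LF_LH)=\lambda\bar a^*. \tag{23}$$

Since $\Lambda$ has full row rank, Assumption 3 follows once we show that $\bar a=0$.

(a) Let $\bar x\in\ker H$. By (1) and invariance of $\ker H\subseteq\ker Q$, the free outputs from $(\bar x,P\bar x)$ agree at all samples. By nonresonance they agree at all times, so $(\bar x,P\bar x)\in\mathcal N$. Hence $\bar a^*$ vanishes on $\ker H$. For $H=I$, this is trivially true. We can therefore write $\bar a^*=b^*H$. If $b\ne0$, then (23) makes $\lambda$ an eigenvalue of the sampled $\zeta$-system under $F_L$, which is stable. Thus $\bar a=0$.

(b) Under Assumption 3, Lemma 1 gives finite error and input bounds for all $1$-plans. Conversely, let $\varepsilon^\star(\rho)<\infty$, where we may take $\rho\ge1$. Then $\Phi<\infty$ by Theorem 1. By (20) and (22), the controller of Section A.3 has finite peak gain from $w$ to $o$, so its impulse response is summable. By (21), $\chi_\ell\to0$ after any impulse $w_0$. Since $\xi^*\chi_\ell=\lambda^{\ell-1}\xi^*\mathcal Ew_0$, we obtain $\bar a^*\bar B_L=\xi^*\mathcal E=0$. Now (23) and stabilizability of $(\bar A_L,\bar B_L)$ give $\bar a=0$. ∎

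### A.6 Proof of Theorem 2

Part (i) is Proposition 2. Once $c_1$ is fixed, part (iii) follows from the lower bound in Theorem 1, scaling, and (11).

For part (ii), finiteness of $\Phi$ follows from Lemma 1, Theorem 1, and (11). If $\Phi=0$, then $W_S(\infty,1)=0$ for some $S$. This forces $E_S=0$ and $GV_S=0$, contradicting $D\ne0$.

Let $Z$ be the transfer matrix from $w$ to $o$ under the controller of Section A.3. By (20) and (22), its peak gain is $\lesssim\Phi+\eta\rho=2\Phi$. Testing with sinusoids gives $\|Z\|_\infty\lesssim\Phi$ on the unit circle. Let $Z^\circ$ be the corresponding transfer matrix under (7), with impulse response $(Z_j^\circ)$. We show that

$$\sum_{j\ge0}\|Z^\circ_j\|\le(2d+1)^2\|Z\|_\infty. \tag{24}$$

We use the following argument of [18]. Let $g_1,g_2,\dots$ be the Fourier coefficients of positive index, or those of negative index, of a matrix function bounded by $\beta$. If the block Hankel matrix $(g_{i+j-1})$ has rank at most $d$, then

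$$\sum_{j\ge1}\|g_j\|\le2d\beta. \tag{25}$$

Indeed, this matrix has operator norm at most $\beta$, so its nuclear norm is at most $d\beta$. The nuclear norm bounds the sum of the norms of the diagonal blocks $g_1,g_3,\dots$. It also bounds the corresponding sum for the superdiagonal blocks $g_2,g_4,\dots$.

Put $\mathcal C_K=\mathcal C+\mathcal DK$ and $\mathcal F_L=\mathcal F+\mathcal DL$. The definitions of $M$, $K$, and $L$ give

$$M=\mathcal C_K^\top\mathcal C_K+\mathcal A_K^\top M\mathcal A_K,\qquad \mathcal D^\top\mathcal C_K+\mathcal B^\top M\mathcal A_K=0,\qquad \mathcal D^\top\mathcal F_L+\mathcal B^\top M\mathcal E_L=0.$$

The system $Z^\circ$ has realization $(\mathcal A_K,\mathcal E_L,\mathcal C_K,\mathcal F_L)$. Let $\Theta$ have realization $(\mathcal A_K,\mathcal B\Omega^{-1/2},\mathcal C_K,\mathcal D\Omega^{-1/2})$. Multiplying Fourier series and using the three identities shows that $\Theta^*\Theta=I$. It also shows that $Y=\Theta^*Z^\circ$ is strictly anticausal, with coefficients

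$$Y_{-j}=\Omega^{-1/2}\mathcal B^\top(\mathcal A_K^\top)^{j-1}\big(\mathcal C_K^\top\mathcal F_L+\mathcal A_K^\top M\mathcal E_L\big),\qquad j\ge1.$$

Their Hankel matrix has rank at most $d$.

For the controller of Section A.3, let $\Xi$ be the transfer matrix from $w$ to $\Omega^{1/2}(u-K\chi-Lw)$. It is causal, and its impulse response is summable by (21). We have $Z=Z^\circ+\Theta\Xi$, so $\Theta^*Z=Y+\Xi$. Applying (25) to $\Theta^*Z$ gives $\|Y\|_\infty\le2d\|Z\|_\infty$. Since

$$Z^\circ=(I-\Theta\Theta^*)Z+\Theta Y,$$

we obtain $\|Z^\circ\|_\infty\le(2d+1)\|Z\|_\infty$. Applying (25) to $Z^\circ$ and adding the term $Z_0^\circ$ proves (24).

Under the hypotheses of (ii), $\Lambda\mathcal I=\{0\}$ and $\|w\|\lesssim\mu$ on $\mathcal W$. By (24), every triple $(\chi,K\chi+Lw,w)$ in (8) satisfies $\|o\|\lesssim\mu\Phi$. Lemma 2 and (6) now give $\varepsilon\lesssim\mu\Phi$. They also give $\|u\|\le\|o\|/\eta\lesssim\mu\rho$ on $\mathcal U_L$. ∎

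### A.7 Proofs for the Case Studies

**Corollary 1.** The partial inverses are $(D;0)$ and $(0;D/G)$. At a pole of $D/G$ with positive real part, only the first can be admissible, and it has $W=1$. This proves the first claim. In the second case, $(0;D/G)$ is admissible at every finite point of $\mathcal Z$, with $W\le\tau^{r+1}$. It remains to consider $z=\infty$.

If $\bar r<r$, the two values of $W$ are $\delta^{\bar r}$ and $\min\{1,\tau/\delta\}\tau^r\delta^{\bar r-r}$. The second choice is admissible exactly when $\delta\ge\rho^{-1/(r-\bar r)}$. The first value increases with $\delta$, the second decreases, and they agree at $\delta=\tau$. This gives the formula.

If $\bar r\ge r$, then $R=\bar G_r/G_r$, so $b=\operatorname{ord}_\infty(D/G)\ge1$. The second choice is always admissible, and $W=\min\{1,\tau/\delta\}\tau^r\delta^b\le\tau^{r+1}$. At $\delta=1$, the minimum over both choices equals $\tau^{r+1}$. ∎

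**Proposition 3.** Here $G=(s+1)/s^3$ and $\bar G=1/s$. Corollary 1 gives $\Phi=\max\{\tau,1/\rho\}$. Theorem 2(ii), applied with $\rho/c_1$, proves the claim about (7).

For the other claim, we use $K,M,R,\lambda$ for the parameters of [1]. Equation (1) forces $P=(1,0,0)^\top$ and $Q=0$. With $A_{\rm cl}=A_L+B_LK$, the parameters satisfy

$$M\succ0,\qquad M\succeq C^\top C,\qquad A_{\rm cl}^\top MA_{\rm cl}\preceq(1-2\lambda)M,\qquad 0<\lambda<1/2.$$

The input condition of [1] implies $|R|\le\rho$. The certified precision is at least $\gamma\mu$, where

$$\gamma=\frac{\sqrt{1-\lambda}}{\lambda}\,\beta,\qquad \beta=\|M^{1/2}b\|,\qquad b=B_LR-\tau P.$$

Put $a=\sqrt{1-2\lambda}$. Then $|CA_{\rm cl}^jb|\le\beta a^j$, and $A_{\rm cl}$ has spectral radius at most $a$. Since $(1+a)/2\le\sqrt{1-\lambda}$, we also have $\gamma\ge\beta/(1-a)$.

Suppose that $1-a\le2\tau$. As $CB_L=\tau^2/2+\tau^3/6\le2\tau^2/3$ and $\rho\tau\le3/4$, we have $\beta\ge|Cb|\ge\tau/2$. Hence $\gamma\ge1/4$.

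Suppose instead that $1-a>2\tau$. The numerator of $C(zI-A_L)^{-1}B_L$ is proportional to $\tau(z^2+4z+1)+3(z^2-1)$. This polynomial equals $6\tau>0$ at $z=1$ and $\tau^3-3\tau^2<0$ at $z=1-\tau$. It therefore has a root $z_0\in(1-\tau,1)$, and $z_0-a>(1-a)/2$.

The vector $\xi=(z_0I-A_{\rm cl})^{-1}b$ satisfies $(z_0I-A_L)\xi=B_L(K\xi+R)-\tau P$. Since $A_LP=P$, we get $C\xi=\tau/(1-z_0)>1$. The geometric series gives $|C\xi|\le\beta/(z_0-a)$. Thus $\beta>(1-a)/2$ and $\gamma>1/2$. ∎

**Proposition 4.** Here $k$ is the parameter of Section 6.3. We have $r_1=r$, $r_2=r+1$, and $\nu=j$, and we take $R=0$. With $q=k-j$, the distinct partial inverses $(E_1,E_2;V_1,V_2)$ are

$$(0,\,s^{-j};\,0,\,0),\qquad(-s^{q-r-1},\,0;\,0,\,s^q),\qquad(0,\,0;\,-s^{q-1},\,s^q).$$

Thus $\mathcal Z=\{0,\infty\}$. At $0$, the third is always admissible and has $W\le\tau^{r+1}$.

At $\infty$, the first is always admissible and has $W=\delta^j$. The other two are admissible exactly when $\delta\ge\rho^{-1/q}$. The third has

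$$W=\min\{1,\tau/\delta\}\,\tau^r\delta^{-q}\max\{\delta,\tau\}=\tau^{r+1}\delta^{-q},$$

and the second has at least this value. The first and third values agree at $\delta=\tau^{(r+1)/k}$. Taking the supremum gives the formula.

Finally, given a positive rational number $a/b$, choose $r\ge1$ with $r+1>a/b$, and set $k=b(r+1)$ and $j=a$. Then $(r+1)j/k=a/b$. ∎
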